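# On Deterministic Budgeted Influence Maximization in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgeted influence maximization (BIM) asks for an affordable seed set of largest expected spread. Under the independent cascade model, the spread is #P-hard to compute even on a directed acyclic graph (DAG). It is therefore estimated by random sampling, or by belief propagation without an error guarantee. We give a deterministic propagation algorithm with a guarantee. On every $n$-node DAG, it computes all activation probabilities within relative error $\varepsilon$ in time $2^{\tilde O(n^{1/3})}$ times a polynomial in the input length. This yields a deterministic $(1-1/e-\varepsilon)$-approximation for BIM on DAGs within the same bound. On layered DAGs, the exponent for spread estimation and BIM improves to $1/4$. The exponent $1/3$ also holds for approximately counting the words accepted by an $n$-state nondeterministic automaton.

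## I. Introduction

A marketer who pays individuals to start a campaign must predict how far the campaign will travel. Kempe *et al.* [2] showed that accurate predictions allow near-optimal seed selection, and obtained them by simulation.

Nguyen and Zheng [1] proposed to dispense with simulation. They reduce the network to a DAG and evaluate the spread by belief propagation. They also proved that exact evaluation on a DAG is #P-complete. Their fastest method makes a single pass and treats the parents of each node as independent, which can cause large errors. Keeping all correlations removes the error, but a message about $w$ nodes then has $2^w$ entries.

We ask how large a deterministically computed message must be for a single pass to be accurate. Keeping the joint marginals of small groups of nodes requires groups of size about $\sqrt w$ in general [14]. We go below this limit by choosing the retained statistics from the message itself.

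Our contributions are as follows. Throughout, $\tilde O$ hides powers of $\log(n/\varepsilon)$.

- We compress any explicit distribution on subsets of $w$ nodes to $\exp(O(w^{1/3}\log w\log(w/\eta)))$ of its sets. The probability of meeting each of the $2^w$ target sets is preserved within relative error $\eta$.
- We obtain deterministic $2^{\tilde O(n^{1/3})}$-time algorithms for spread estimation, two-terminal reliability and $(1-1/e-\varepsilon)$-approximate BIM on arbitrary DAGs. The guarantees hold at the given edge probabilities.
- For spread estimation and BIM on layered DAGs, we lower the exponent to $1/4$.
- We extend the estimator to time-varying networks and nondeterministic automata.

These bounds fall short of polynomial time, and they do not cover static networks with cycles.

Section II reviews earlier work and Section III presents seed selection. Section IV gives the propagation algorithm, whose compression step is in Section V. Sections VI and VII treat layered networks and other applications. All proofs are in the Appendix.

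## II. Related Work

Chen *et al.* [3] proved that computing the spread is #P-hard. Given exact values of the spread, the algorithm of Sviridenko [4] solves BIM with the optimal ratio $1-1/e$.

Randomized algorithms are much faster than ours. With unit costs, reverse sampling [5] now runs in nearly linear time [6]. Arenas *et al.* [7] gave a randomized polynomial-time approximation scheme for nondeterministic automata. Such schemes for two-terminal reliability are known on DAGs [8] and on general graphs [9]. The algorithms of [7], [8] also propagate samples, but rely on random choices to keep them accurate.

Deterministic guarantees have required more structure. There are approximation schemes on trees [10], [11] and exact algorithms for bounded pathwidth [12]. Dynamic message passing [13] is exact on trees and gives upper bounds elsewhere. We know of no published deterministic approximation scheme that runs in subexponential time on all DAGs.

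Our ingredients come from other areas. Approximating a union by Chebyshev polynomials is due to Linial and Nisan [14]. Combining this with the elimination of large sets gives the exponent $1/3$ in the DNF learning algorithm of Klivans and Servedio [15]. The closest relative of our decomposition is the algorithm of Diakonikolas, Kane and Ren [16] for agnostically learning disjunctions. Shrinking a distribution while preserving linear statistics appears in [17], [18]. Comparing a union with its largest member follows Karp *et al.* [19]. We combine these ideas into a compression with relative error that can be repeated along a cascade.

Section VI uses limited independence, in the line of Bazzi and Razborov [21], [22], together with the certificate structure of Karchmer and Wigderson [23].

## III. The Budgeted Influence Maximization Problem

### A. Problem Formulation

Let $\mathcal G=(V,E)$ be a DAG with $m$ edges and nodes $1,\dots,n$ in topological order. Each edge $(u,v)$ is *live* independently with probability $p(u,v)$. Given seeds $S$, a node is *active* if a path of live edges, possibly empty, leads to it from $S$. The spread $\sigma(S)$ is the expected number of active nodes. It is monotone and submodular [2].

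**Budgeted influence maximization.** Given positive costs $c(v)$ and a budget $b$, maximize $\sigma(S)$ subject to $\sum_{v\in S}c(v)\le b$.

All input numbers are rational, and $0<\varepsilon\le1/2$. Define the *frontier* at node $i$ and the *width* of the ordering by
$$F_i=\{u<i:\ (u,v)\in E\text{ for some }v\ge i\},\qquad w=2+\max_i|F_i|.$$
Thus $2\le w\le n+1$. A DAG is *layered* if it comes with a partition into layers such that every edge goes from one layer to the next.

**Table I: Notations**

| Symbol | Meaning |
|---|---|
| $N$ | length of the input in bits |
| $w$ | bound on the number of nodes described by a message |
| $\mu,\nu$ | messages: distributions on sets, stored as weighted lists |
| $h_\mu(Y)$ | $\Pr_{X\sim\mu}[X\cap Y\ne\emptyset]$ |

### B. The Seed Selection Algorithm

An estimate of a submodular function need not be submodular. A small concave correction restores the property.

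**Algorithm 1: Seed Selection**

1. Set $\alpha=\varepsilon/(6n^2)$.
2. Let $\tilde\sigma(S)$ be the deterministic estimate of Corollary 1, or of Theorem 4 for a layered DAG, with additive error at most $\alpha$. Set $\tilde\sigma(\emptyset)=0$.
3. Run Sviridenko's algorithm on $g(S)=\tilde\sigma(S)+2\alpha|S|(2n-|S|)$.

**Theorem 1.** *On every DAG, Algorithm 1 is a deterministic $(1-1/e-\varepsilon)$-approximation for BIM. Its running time is*
$$N^{O(1)}\exp\!\big(O(w^{1/3}\log w\,\log(n/\varepsilon))\big)\le N^{O(1)}2^{\tilde O(n^{1/3})}.$$
*On layered DAGs, the same ratio is attained in time $N^{O(1)}2^{\tilde O(n^{1/4})}$.*

## IV. Determining Influence Spread on DAG

### A. Limits of Marginal Probabilities

Let a seed activate a node $z$ with probability $1/k$. Let $z$ activate $k$ children with certainty, and let each child activate $t$ with certainty. Then $t$ is active with probability $1/k$. The single-pass rule of [1] returns $1-(1-1/k)^k\ge1-1/e$.

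Higher marginals help only slowly. For $k\le\sqrt w$, the probabilities of all intersections of at most $k$ out of $w$ events determine the probability of their union only within a factor $\Theta(w/k^2)$ in the worst case [14].

### B. Spread as an Additive Process

We use a discrete-time form of the additive processes of Harris [20].

**Definition 1 (Additive Process).** An additive process consists of finite sets $U_0,\dots,U_T$, an initial set $X_0\subseteq U_0$, and independent random maps $R_t:U_{t-1}\to2^{U_t}$. Each $R_t$ is given as a list of maps with rational probabilities. The process evolves by
$$X_t=R_t(X_{t-1}):=\bigcup_{u\in X_{t-1}}R_t(u).$$

Write $R^*(Y)=\{u:R(u)\cap Y\ne\emptyset\}$. Then
$$R(X)\cap Y\ne\emptyset\iff X\cap R^*(Y)\ne\emptyset.\tag{1}$$
Every future activation probability is therefore an average of present values $h_\mu(Y)$. These are the only values a message must preserve.

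**Proposition 1.** *Given a DAG and a seed set, one can construct in polynomial time an additive process with $T\le m+2n$ and $|U_t|\le w$. For each node $i$ there is a known step $t$ at which $\Pr[i\in X_t]$ equals the activation probability of $i$.*

### C. A Single Pass with Compressed Messages

**Algorithm 2: Compressed Propagation**

1. Let $\nu_0$ be the point mass at $X_0$, and set $\eta=\varepsilon/(2T)$.
2. For $t=1,\dots,T$:
   - List the distribution $\mu_t$ of $R_t(X)$, where $X\sim\nu_{t-1}$ is independent of $R_t$.
   - Set $\nu_t=\mathrm{Compress}(\mu_t,\eta)$, using Algorithm 3.

**Theorem 2.** *Consider an additive process with $T\ge1$, input length $N$, and $|U_t|\le w$, where $w\ge2$. For all $t$ and all $Y\subseteq U_t$, Algorithm 2 satisfies*
$$\big|h_{\nu_t}(Y)-\Pr[X_t\cap Y\neq\emptyset]\big|\le\varepsilon\Pr[X_t\cap Y\neq\emptyset].$$
*It is deterministic and takes*
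$$N^{O(1)}\exp\!\big(O(w^{1/3}\log w\,\log(wT/\varepsilon))\big)\tag{2}$$
*bit operations.*

**Corollary 1.** *On a DAG with a given seed set, every activation probability, and hence the spread, can be computed deterministically within relative error $\varepsilon$ in the first time bound of Theorem 1.*

The probabilities may be exponentially small. With one seed, this is an approximation scheme for two-terminal reliability on DAGs.

## V. Message Compression

### A. Localizing the Target Set

Let $\mu$ be a distribution on subsets of $U=\{u_1,\dots,u_w\}$, padding $U$ with unused elements if necessary. Number the elements so that
$$h_\mu(\{u_1\})\le\dots\le h_\mu(\{u_w\}).$$
Set
$$\delta=\frac{\eta}{4w},\qquad a=\lceil w^{1/3}\rceil,\qquad L=\lceil\log_2(1/\delta)\rceil,\qquad d=aL.$$
Let $\mathcal A_j$ be the family of sets in the support of $\mu$ that meet $\{u_1,\dots,u_j\}$, and let $M_j=\mu(\mathcal A_j)$.

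The target $Y$ is unknown when we compress. For each $j$ we therefore build a decision tree that asks about membership in $Y$. A tree node is a pair $(P,W)$. Elements of $P$ are known to lie in $Y$, elements of $W$ are undecided, and all others lie outside $Y$.

**Definition 2 (Hit, Heavy and Light Sets).** At a node $(P,W)$ of tree $j$, a set $X\in\mathcal A_j$ is

- *hit* if $X\cap P\ne\emptyset$;
- *heavy* if it is not hit and $|X\cap W|>a^2$;
- *light* otherwise.

Sets outside $\mathcal A_j$ belong to none of these classes.

Hit sets are settled, and light sets can be handled by a polynomial of degree $d$. The tree makes the heavy sets negligible. It may be deep, but each branch contains few positive answers, so it has few leaves.

### B. Building the Compressed Message

**Algorithm 3: Compress$(\mu,\eta)$**

1. For each $j$, grow a tree from $(\emptyset,\{u_1,\dots,u_j\})$:
   - If the heavy sets at $(P,W)$ have weight at most $\delta M_j$, make it a leaf.
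   - Otherwise, take the first $v\in W$ that maximizes the weight of the heavy sets containing it. Create a *yes* child $(P\cup\{v\},W\setminus\{v\})$ and a *no* child $(P,W\setminus\{v\})$.
2. Let $\Phi$ contain the constant function $1$ and, for every leaf $(P,W)$ of every tree, the functions
$$\mathbf 1[X\text{ is hit}],\qquad\mathbf 1[X\text{ is heavy}],\qquad\mathbf 1[X\text{ is light and }Q\subseteq X],$$
where $Q$ ranges over the subsets of $W$ of size at most $d$, including $\emptyset$.
3. Return a basic feasible solution $\nu$, with one variable for each set in the support of $\mu$, of
$$\nu\ge0,\qquad\sum_X\nu(X)\phi(X)=\sum_X\mu(X)\phi(X)\quad(\phi\in\Phi).\tag{3}$$

**Theorem 3.** *For $w\ge2$ and $0<\eta<1$, Algorithm 3 returns a probability distribution on at most*
$$D=(w+1)^{2d+2}=\exp\!\big(O(w^{1/3}\log w\,\log(w/\eta))\big)$$
*sets, such that $|h_\nu(Y)-h_\mu(Y)|\le\eta\,h_\mu(Y)$ for every $Y\subseteq U$. It runs in time polynomial in $D$ and the length of its input.*

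**Computation complexity.** A threshold $r$ between light and heavy would give about $w/r$ positive answers per branch and polynomial degree about $\sqrt r$. The two balance at $r=w^{2/3}$.

## VI. Optimization for Layered Networks

In a layered network it suffices to compress at small layers, and these occur often. To cross the layers between them, we use edge states with limited independence.

**Lemma 1.** *Consider a directed graph on $n\ge2$ nodes in which each edge state is a function of at most $B\ge1$ input bits. Let $\ell\ge2$ be a power of two and let $0<\gamma<1$. There is*
$$k=O\big(\ell B\log\ell\,(\log\ell\log n+\log(1/\gamma))\big)$$
*with the following property. For all node sets $X,Y$, the probability of a live path from $X$ to $Y$ with at most $\ell$ edges changes by at most $\gamma$ when independent uniform bits are replaced by $k$-wise independent uniform bits.*

Listing the paths as a DNF and applying [21] would give a quadratic dependence on $\ell$. The nearly linear dependence gives the exponent below.

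**Theorem 4.** *On a layered DAG, $\sigma(S)$ can be computed deterministically within additive error $\varepsilon$ in time $N^{O(1)}2^{\tilde O(n^{1/4})}$.*

## VII. Further Applications

A *time-varying network* is a list of $T$ independent events, each occurring with a given probability. A contact $(u,v)$ activates $v$ if $u$ is active. A recovery makes a node inactive and susceptible again. The contacts may form cycles.

**Corollary 2.** *Each of the following can be computed deterministically within relative error $\varepsilon$, in time (2) with $w=\max(n,2)$:*

1. *the final activation probabilities in a time-varying network with $n$ nodes, $T$ events and a given seed set;*
2. *the number of words of length $T$ accepted by a nondeterministic automaton with $n$ states.*

For the second problem, the subset construction takes time exponential in $n$.

## VIII. Conclusion

A deterministic single pass can retain enough correlation to be accurate on every DAG, using messages of size $2^{\tilde O(w^{1/3})}$ in place of $2^w$. This gives BIM a ratio arbitrarily close to $1-1/e$ without simulation. The algorithms are theoretical, and we report no experiments. Layered networks show that independence between edges can lower the exponent further. We do not know whether it leads to quasi-polynomial time on all DAGs.

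## Appendix

### Proof of Theorem 3

*Size and time.* Along any branch, $P$ grows and $W$ shrinks, so the family of heavy sets can only shrink. Each heavy set contains more than $a^2$ elements of $W$, and $|W|\le a^3$. By averaging, the chosen element $v$ lies in at least a $1/a$ fraction of the heavy weight. At the yes child, all these sets become hit.

After $d$ yes answers, the heavy weight is at most
$$(1-1/a)^{aL}M_j\le e^{-L}M_j\le\delta M_j.$$
Hence $|P|\le d$ at every leaf. A leaf is determined by its set $P$, because $P$ determines every answer on the way to it. Each tree is thus a full binary tree with at most $(w+1)^d$ leaves, and
$$|\Phi|\le1+w(w+1)^d\big(2+(w+1)^d\big)\le D.$$

System (3) is feasible, since $\mu$ solves it. The constant function makes every solution a probability distribution. A basic feasible solution has at most $|\Phi|$ nonzero entries, and linear programming finds one deterministically in polynomial time.

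*The polynomial.* Put $r=a^2\ge4$, and let $C_d$ be the Chebyshev polynomial of degree $d$. Define
$$q(z)=1-\frac{C_d\big((r+1-2z)/(r-1)\big)}{C_d\big((r+1)/(r-1)\big)}.$$
For $x\ge1$ we have $C_d(x)\ge\frac12(x+\sqrt{x^2-1})^d$. The denominator is therefore at least
$$\frac12\Big(\frac{a+1}{a-1}\Big)^{aL}\ge\frac12e^{2L}\ge2^L\ge\frac1\delta.$$
Since $|C_d|\le1$ on $[-1,1]$,
$$q(0)=0,\qquad|q(z)-1|\le\delta\quad(1\le z\le r).\tag{4}$$

*Accuracy.* The case $Y=\emptyset$ is trivial. Otherwise, let $j$ be the largest index with $u_j\in Y$. By the ordering of the elements,
$$M_j\le\sum_{i\le j}h_\mu(\{u_i\})\le w\,h_\mu(\{u_j\})\le w\,h_\mu(Y).\tag{5}$$

Follow tree $j$, answering according to $Y$. The resulting leaf satisfies $P\subseteq Y\subseteq P\cup W$. With the classes of that leaf, define
$$G(X)=\mathbf 1[X\text{ is hit}]+\mathbf 1[X\text{ is light}]\;q(|X\cap Y\cap W|),$$
$$H(X)=\mathbf 1[X\text{ is heavy}]+\delta\,\mathbf 1[X\text{ is light}].$$

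We claim that every $X$ in the support of $\mu$ satisfies
$$\big|\mathbf 1[X\cap Y\ne\emptyset]-G(X)\big|\le H(X).\tag{6}$$

- If $X\notin\mathcal A_j$, then $X$ misses $Y$ and $G(X)=0$.
- If $X$ is hit, then $X$ meets $Y$ and $G(X)=1$.
- If $X$ is heavy, then $G(X)=0$ and $H(X)=1$.
- If $X$ is light, then $X\cap Y=X\cap Y\cap W$ has at most $r$ elements, and (4) applies.

The quantity $q(|X\cap Y\cap W|)$ is a polynomial of degree at most $d$ in the indicators $\mathbf 1[v\in X]$, $v\in W$. It is therefore a linear combination of the indicators $\mathbf 1[Q\subseteq X]$ with $Q\subseteq W$ and $|Q|\le d$. So $G$ and $H$ lie in the span of $\Phi$, and (3) gives
$$\mathbb E_\nu G=\mathbb E_\mu G,\qquad\mathbb E_\nu H=\mathbb E_\mu H\le2\delta M_j.$$

Average (6) under each distribution and use (5):
$$|h_\nu(Y)-h_\mu(Y)|\le4\delta M_j\le\eta\,h_\mu(Y).\qquad\blacksquare$$

### Proof of Theorem 2

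Write $h_t(Y)=\Pr[X_t\cap Y\ne\emptyset]$. By (1) and independence,
$$h_t(Y)=\mathbb E\,h_{t-1}(R_t^*(Y)),\qquad h_{\mu_t}(Y)=\mathbb E\,h_{\nu_{t-1}}(R_t^*(Y)).$$
Averaging preserves relative bounds that hold for every set. Induction with Theorem 3 gives
$$(1-\eta)^t\,h_t(Y)\le h_{\nu_t}(Y)\le(1+\eta)^t\,h_t(Y).$$
The accuracy claim follows from $(1-\eta)^T\ge1-\varepsilon$ and $(1+\eta)^T\le e^{\varepsilon/2}\le1+\varepsilon$.

Each $\nu_t$ has at most $D$ sets, so each $\mu_t$ has at most $ND$. It remains to bound the lengths of the weights, which we keep over a common denominator.

Applying $R_t$ multiplies this denominator by a common denominator of the probabilities in step $t$. By Cramer's rule, compression multiplies it by the absolute determinant of a nonsingular $0/1$ matrix of order at most $D$. That determinant is at most $D^D$. All weights lie in $[0,1]$, so they have $O(N+TD\log D)$ bits throughout. The total time is polynomial in $N$, $T$ and $D$, which gives (2). $\blacksquare$

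### Proof of Proposition 1 and Corollary 1

Add a root $0$ with an edge of probability one to every seed. Start with $U_0=X_0=\{0\}$, and process the nodes in order.

At node $i$, first move to the universe $\{0,i\}\cup F_i$ by a deterministic step. This step maps $u$ to $\{u\}$ if $u\in\{0\}\cup F_i$, and to $\emptyset$ otherwise. All retained nodes are available, because $F_1=\emptyset$ and $F_i\subseteq F_{i-1}\cup\{i-1\}$.

Then take one step for each edge $(u,i)$. With probability $p(u,i)$ it maps $u$ to $\{u,i\}$ and fixes all other nodes. Otherwise it is the identity.

Every parent of $i$ lies in $\{0\}\cup F_i$. By induction, the set obtained after these steps consists exactly of the active nodes of $\{0,i\}\cup F_i$. There are $n+m+|S|$ steps in total. This proves Proposition 1. Corollary 1 follows from Theorem 2 with $Y=\{i\}$. $\blacksquare$

### Proof of Lemma 1

We use two standard results, both found in [24]. A $\rho$-random restriction leaves each bit free independently with probability $\rho$ and fixes the others uniformly.

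- *Håstad's switching lemma.* After a $\rho$-random restriction, a DNF of width $K$ has decision-tree depth at least $t$ with probability at most $(5\rho K)^t$.
- *The Linial–Mansour–Nisan lemma.* Suppose a Boolean function has decision-tree depth at least $s$ after a $\rho$-random restriction with probability at most $\theta$. Then its Fourier weight above degree $3s/\rho$ is at most $3\theta$.

*A formula for the event.* Let $j=\log_2\ell$. Let $Z_0(u,v)$ indicate that $u=v$ or that $(u,v)$ is a live edge, and put
$$Z_{i+1}(u,v)=\bigvee_{z}\big(Z_i(u,z)\wedge Z_i(z,v)\big),\qquad f=\bigvee_{u\in X,\,v\in Y}Z_j(u,v).$$
Then $f$ indicates the event in the lemma. Expand it as a formula with at most $\Lambda=n^2(2n)^j$ leaves. Leaf $\lambda$ computes a function $z_\lambda$ of at most $B$ bits. Every gate, and every disjunction of sibling gates, is a DNF of width at most $\ell B$.

For an input with $f=1$, form a subtree by descending from the root, keeping all children of each AND gate and the first true child of each OR gate. Let $A_\lambda$ indicate that $f=1$ and this subtree contains $\lambda$.

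For an input with $f=0$, keep instead all children of each OR gate and the first false child of each AND gate. Let $A'_\lambda$ indicate that $f=0$ and this subtree contains $\lambda$.

Subtrees of the two kinds share exactly one child at each shared gate, so they share exactly one leaf. Therefore, for all inputs $x,y$,
$$f(x)\big(1-f(y)\big)=\sum_\lambda A_\lambda(x)A'_\lambda(y),\qquad A_\lambda\le z_\lambda,\qquad A'_\lambda\le1-z_\lambda.\tag{7}$$

*Low-degree approximation.* The function $A_\lambda$ is determined by two DNFs at each of the $j+1$ OR gates above $\lambda$: the child leading to $\lambda$, and the disjunction of its earlier siblings. The function $A'_\lambda$ is determined by $f$ and the two children of each of the $j$ AND gates above $\lambda$. Each thus depends on at most $J=2j+2$ DNFs of width $\ell B$.

Take $\rho=1/(10\ell B)$. After restriction, each function has decision-tree depth less than $Jt$, except with probability $J2^{-t}$. Let $\Pi$ be Fourier truncation at degree $\kappa=30\ell BJt$, and write $\|\cdot\|$ for the $L_2$ norm under independent uniform bits. Then
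$$\|A_\lambda-\Pi A_\lambda\|\le\beta,\qquad\|A'_\lambda-\Pi A'_\lambda\|\le\beta,\qquad\beta=\sqrt{3J2^{-t}}.$$

*Transfer to limited independence.* Set $k=2\kappa+B$, and let $\|\cdot\|_{\mathcal D}$ be the $L_2$ norm under a $k$-wise independent distribution $\mathcal D$ of uniform bits. Apply $\Pi$ to the identity in (7) in the variable $y$, then set $y=x$:
$$f\,(1-\Pi f)=\sum_\lambda A_\lambda\,\Pi A'_\lambda.$$
The function $z_\lambda(\Pi A'_\lambda)^2$ has degree at most $k$, and $z_\lambda A'_\lambda=0$. Hence
$$\|A_\lambda\Pi A'_\lambda\|_{\mathcal D}\le\|z_\lambda\Pi A'_\lambda\|_{\mathcal D}=\|z_\lambda(\Pi A'_\lambda-A'_\lambda)\|\le\beta.$$
It follows that $\|f(1-\Pi f)\|_{\mathcal D}\le\Lambda\beta$.

Applying $\Pi$ in the variable $x$ instead, and using $1-z_\lambda$, gives $\|(1-f)\Pi f\|_{\mathcal D}\le\Lambda\beta$. Subtracting the two functions shows that $\|f-\Pi f\|_{\mathcal D}\le2\Lambda\beta$.

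Finally, $\mathbb E_{\mathcal D}\Pi f$ equals the uniform mean of $f$. The two probabilities in the lemma therefore differ by at most $2\Lambda\beta$. This is at most $\gamma$ for some $t=O(\log(\Lambda/\gamma))$, which gives the stated bound on $k$. $\blacksquare$

### Proof of Theorem 4

Assume $m\ge1$, since otherwise $\sigma(S)=|S|$. We estimate the activation probability of each node $v$ within $\varepsilon/n$.

Round the edge probabilities down to multiples of $2^{-B}$, where $B=\lceil\log_2(3mn/\varepsilon)\rceil$. By coupling, this changes any event probability by at most $\varepsilon/(3n)$. Each edge state is now a function of $B$ uniform bits. Add the root $0$ as in Proposition 1.

Put $\tau=\lceil n^{1/4}\rceil$, and divide the layers into consecutive groups of $\tau$. Choose a smallest layer in each full group as a *checkpoint*. It has at most $n/\tau$ nodes.

Form an additive process whose universes are $\{0\}$, then each checkpoint before the layer of $v$ together with $0$, and finally $\{0,v\}$. Each step uses the edges entering the layers after the previous universe, up to and including the next one. It maps a node to the members of the next universe that it reaches along live edges, with $0$ also reaching itself. Different steps use disjoint edges, and paths within a step have at most $2\tau$ edges. The last set contains $v$ exactly when $v$ is active.

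Independently in each step, replace the random bits by $k$-wise independent bits. Choose $k$ from Lemma 1, with $\gamma=\varepsilon/(3n^2)$ and $\ell$ a power of two in $[2\tau,4\tau)$.

Make these replacements one at a time. Conditional on all other steps, (1) shows that activation of $v$ is a connection event between two fixed sets within the step being replaced. Each replacement thus changes its probability by at most $\gamma$. There are at most $n$ steps, so the total change is at most $\varepsilon/(3n)$.

To list the outcomes of a step, evaluate all polynomials of degree less than $k$ at $mB$ distinct points of a binary field of size at most $2mB$, and take one bit of each value. This is a $k$-wise independent space of size at most $(2mB)^k=2^{\tilde O(\tau)}$.

We now have an explicit additive process of length $N^{O(1)}2^{\tilde O(n^{1/4})}$ in bits, with universes of size $O(n^{3/4})$. Theorem 2 estimates its final probability within $\varepsilon/(3n)$ in the required time. Summing over $v$ completes the proof. $\blacksquare$

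### Proof of Theorem 1

Since $\sigma(S)\le n$, Corollary 1 with relative error $\alpha/n$ supplies $\tilde\sigma$. On layered DAGs, Theorem 4 does so with additive error $\alpha$. In either case, $\tilde\sigma$ is a fixed function of $S$.

Every marginal gain of $\tilde\sigma$ is at least $-2\alpha$. For $|S|<n$, the correction term has marginal gain $2\alpha(2n-2|S|-1)\ge2\alpha$. Hence $g$ is monotone, with $g(\emptyset)=0$.

For distinct $u,v\notin S$, submodularity of $\sigma$ gives
$$\tilde\sigma(S\cup\{u,v\})-\tilde\sigma(S\cup\{u\})-\tilde\sigma(S\cup\{v\})+\tilde\sigma(S)\le4\alpha.$$
The same second difference of the correction term is exactly $-4\alpha$. Hence $g$ is submodular. Moreover,
$$|g(S)-\sigma(S)|\le\alpha+2\alpha n^2\le\varepsilon/2.$$

Sviridenko's algorithm [4] maximizes a nonnegative monotone submodular function under a budget within the factor $1-1/e$. It is deterministic and uses $O(n^5)$ function values. If $S^*$ is optimal for $\sigma$, the output $S$ therefore satisfies
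$$\sigma(S)\ge(1-1/e)\big(\sigma(S^*)-\varepsilon/2\big)-\varepsilon/2\ge(1-1/e)\sigma(S^*)-\varepsilon.$$

If no node is affordable, the empty set is optimal. Otherwise $\sigma(S^*)\ge1$, and the ratio follows. The polynomial number of evaluations is absorbed in the stated running times. $\blacksquare$

### Proof of Corollary 2

A successful contact $(u,v)$ maps $u$ to $\{u,v\}$. A recovery of $v$ maps $v$ to $\emptyset$. Both fix all other nodes, and an event that does not occur is the identity. Apply Theorem 2 with $X_0=S$.

For an automaton with alphabet $\Sigma$, let $X_0$ be its set of initial states. Let each $R_t$ be the transition map of an independent uniform letter. If $Y$ is the set of accepting states, the number of accepted words is $|\Sigma|^T\Pr[X_T\cap Y\ne\emptyset]$. Theorem 2 approximates this probability within relative error $\varepsilon$. $\blacksquare$
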